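# Sharp limits for the electromagnetic chirality of thin straight twisted metallic nanowires at low loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** For thin metallic nanowires with a straight spine and a twisting cross-section, numerical optimization has produced normalized electromagnetic chirality measures of up to $J_{\rm HS}=0.20$ and $J_2=0.39$, on a scale from $0$ to $1$. We study how far these values can be raised in the thin-wire limit when the length, the twist function and the cross-section are all free. Suppose that the real part of the relative permittivity $\varepsilon_r$ stays below a fixed number less than $-1$, and that the loss parameter $\ell\approx\operatorname{Im}\varepsilon_r/|\varepsilon_r-1|$ tends to zero. We prove that
$$\sup J_{\rm HS}=1-(c_*+o(1))\,\ell^{2/5},\qquad \sup J_2=1-(1+o(1))\,\ell^{1/2},$$
with an explicit constant $c_*\approx0.979$. Both laws are realized by long, uniformly twisted, slightly elliptical hollow tubes. Solid elliptical wires stay away from $1$ however small the loss is. For silver at 400 THz, every straight elliptical wire has $J_{\rm HS}\le0.27$, an explicit long tube has $J_{\rm HS}\ge0.75$, and no straight wire exceeds $0.83$.

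Mathematics subject classifications (MSC2020): 78M50, (49Q10, 78A45)

Short title: Limits for the em-chirality of twisted nanowires

## 1. Introduction

Electromagnetic chirality (em-chirality) measures how differently an object scatters waves of positive and negative helicity [4, 8]. Two normalized measures are in use. The measure $J_2$ from [8] compares the singular values of the helicity blocks of the far field operator. Its relaxation $J_{\rm HS}\le J_2$ from [12] compares their Hilbert–Schmidt norms. Both take values in $[0,1]$, and a reciprocal scatterer has the value $1$ precisely when it is invisible to one helicity.

Large values have been sought numerically among silver helices [10], thin dielectric wires [2], thin metallic wires [9], and thick perfectly conducting wires [3]. It is also proved in [3] that no perfect conductor attains the value $1$.

A particular feature of the work of Fernandez-Corbaton, Griesmaier, Knöller and Rockstuhl [9] is that the cross-section may rotate along the spine. Their first example isolates this effect. The spine is a segment of at most two wavelengths, the cross-section is an ellipse at plasmonic resonance, and only the twist is optimized. The computed twist rates are nearly constant, and the best values are $J_{\rm HS}=0.20$ and $J_2=0.39$. These are far below what the same authors obtain with curved spines. The computations do not tell whether the obstacle is the straight spine, the ellipse, the length, or a local optimum. We know of no better values and of no shape-independent bounds for this problem.

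We show that at low loss the main obstacle is the ellipse, and we determine the best possible performance of a straight spine. All results concern the thin-wire limit of [6, 9], in which the thickness tends to zero while all other parameters are fixed. The metal has $\operatorname{Re}\varepsilon_r<-1$ and $\operatorname{Im}\varepsilon_r>0$, and its absorption enters through the *loss parameter*
$$\ell:=\frac{\operatorname{Im}\varepsilon_r}{|\varepsilon_r-1|}\cdot\frac{|\varepsilon_r|^2-1}{|\varepsilon_r^2-1|}.\tag{1.1}$$
For silver between 400 and 700 THz, $\ell$ is a few hundredths or less, and the second factor is very close to one.

Our main result, Theorem 4.3, concerns the limit $\ell\to0$ with $\operatorname{Re}\varepsilon_r$ bounded away from $-1$. The infima of $1-J_{\rm HS}$ and $1-J_2$ over all lengths, twist functions and cross-sections are then asymptotic to $c_*\ell^{2/5}$ and $\ell^{1/2}$, respectively. In particular, twist alone suffices to approach maximal em-chirality. We also give explicit upper bounds that hold at every loss and every length. For any fixed cross-section, we prove that a constant twist rate maximizes $J_{\rm HS}$ in the limit of long wires.

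The mechanism is as follows. The anisotropic part of the polarization tensor rotates with the cross-section and reflects mainly one helicity. The rest of the tensor is unaffected by the twist and produces an achiral background. For a solid ellipse this background is at least comparable to the anisotropic part. A circular tube has a doubly degenerate plasmonic resonance, which a small eccentricity splits. Between the two resonances the principal polarizabilities are large and nearly opposite, so the anisotropic part dominates. Absorption limits this cancellation, and asymptotically no cross-section does better than the tube.

Several ingredients are classical. The selective reflection of one circular polarization is familiar from cholesteric liquid crystals [7] and twisted fibers [13]. Confocal shells are a standard solvable geometry [5]. For spectral representations of polarization tensors and bounds on their traces we refer to [1, 11, 15]. Our bound on the anisotropic part combines the two-dimensional energy identities with the nonnegativity of a variance, which is the idea of the splitting method in [16]. We also use a trace argument of Landau [14] to count eigenvalues.

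Section 2 describes the model and states two results on polarization tensors, whose proofs are given in the appendix. In Section 3 we reduce the em-chirality measures of a straight wire to one-dimensional expressions. Section 4 contains the bounds and the optimal designs, and Section 5 evaluates them for silver and gold.

## 2. Scattering at straight twisted nanowires

We measure lengths in units of the inverse wave number, so that $k=1$. Throughout,
$$\operatorname{Re}\varepsilon_r<-1,\qquad \operatorname{Im}\varepsilon_r>0,\qquad \tau:=\frac{\varepsilon_r+1}{\varepsilon_r-1}.$$

A *straight wire* consists of a bounded Lipschitz domain $\Omega\subset\mathbb R^2$, a length $L>0$, and a *twist function* $\theta\in C^2([-L/2,L/2],\mathbb R)$. At thickness $\rho$ it occupies
$$D_\rho=\{(\rho R_{\theta(z)}\boldsymbol x',z)\;:\;\boldsymbol x'\in\Omega,\ |z|\le L/2\},$$
where $R_\theta$ is the planar rotation by $\theta$.

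For $\boldsymbol v\in\mathbb C^2$, let $w\in H^1_{\rm loc}(\mathbb R^2)$ solve
$$\operatorname{div}\big((1+(\varepsilon_r-1)1_\Omega)(\boldsymbol v+\nabla w)\big)=0,\qquad w\to0\ \text{ at infinity}.\tag{2.1}$$
The *polarization tensor* of $\Omega$ is the complex symmetric matrix $m$ defined by
$$m\boldsymbol v=\frac1{|\Omega|}\int_\Omega(\boldsymbol v+\nabla w)\,d\boldsymbol x'.$$
It does not change when $\Omega$ is rescaled. We put $\mathbb M(z):=\operatorname{diag}(R_{\theta(z)}mR_{\theta(z)}^\top,1)$. On the space $L^2_t(S^2)$ of tangential fields we define
$$(\mathcal T\boldsymbol A)(\hat{\boldsymbol x}):=(I-\hat{\boldsymbol x}\hat{\boldsymbol x}^\top)\int_{-L/2}^{L/2}e^{-i\hat x_3z}\,\mathbb M(z)\int_{S^2}\boldsymbol A(\boldsymbol d)\,e^{id_3z}\,ds(\boldsymbol d)\,dz.\tag{2.2}$$
By [9, Thm. 2.3 and Sect. 4.1], the electric far field operator $\mathcal F_\rho$ of $D_\rho$ satisfies
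$$\big\|\mathcal F_\rho-\rho^2|\Omega|(\varepsilon_r-1)\mathcal T\big\|_{\rm HS}=o(\rho^2)\qquad\text{as }\rho\to0.\tag{2.3}$$
As in [9], we optimize the em-chirality of $\mathcal T$. Formula (2.3) serves only to interpret the results.

Let $\boldsymbol v_{\pm1}:=(\boldsymbol e_1\pm i\boldsymbol e_2)/\sqrt2$ and $\boldsymbol v_0:=\boldsymbol e_3$. We write
$$\mu:=\frac{m_{11}+m_{22}}2,\qquad \mu_\pm:=\frac{m_{11}-m_{22}}2\mp im_{12},\qquad u:=e^{-2i\theta}.$$
The entries $M_{nn'}:=\boldsymbol v_n^*\mathbb M\boldsymbol v_{n'}$ vanish, except for
$$M_{0,0}=1,\qquad M_{1,1}=M_{-1,-1}=\mu,\qquad M_{1,-1}=\mu_+u,\qquad M_{-1,1}=\mu_-\bar u.\tag{2.4}$$
The sizes of the isotropic and anisotropic parts of $m$ are
$$\alpha:=|\mu|,\qquad \delta:=\Big(\frac{|\mu_+|^2+|\mu_-|^2}2\Big)^{1/2}.$$

**Remark 2.1 (Ellipses).** An ellipse with semi-axes $a$ and $b$ has $m=\operatorname{diag}\big(\frac{a+b}{a+\varepsilon_rb},\frac{a+b}{b+\varepsilon_ra}\big)$, see [9, (2.16)]. Hence
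$$\frac\delta\alpha=\frac{|a-b|}{a+b}\,\frac1{|\tau|}<\frac1{|\tau|},\tag{2.5}$$
whether or not the ellipse is resonant. ◊

For general cross-sections the anisotropy is limited by the loss.

**Proposition 2.2.** *Every cross-section satisfies $2\ell|\mu_\pm|^2\le\alpha$. In particular,*
$$\alpha^2+\frac13\ \ge\ \frac{2\alpha}{\sqrt3}\ \ge\ \frac{4}{\sqrt3}\,\ell\delta^2.\tag{2.6}$$

For $q,\kappa\in(0,1)$ we consider the *tube cross-section*
$$\Omega_{q,\kappa}:=\{\zeta+\kappa/\zeta\;:\;\zeta\in\mathbb C,\ 1<|\zeta|<q^{-1/2}\}.$$
This is the region between two confocal ellipses. The inner one has semi-axes $1\pm\kappa$.

**Proposition 2.3.** *(a) Let $p:=(1+q)/(1+q\kappa^2)$. The polarization tensor of $\Omega_{q,\kappa}$ is $\operatorname{diag}(m_+,m_-)$, where*
$$m_\pm=\frac{(\tau-1)(\tau\pm\kappa p)}{\tau^2-q\pm(1-q)\kappa\tau}.\tag{2.7}$$

*(b) Fix $\varepsilon_*<-1$ and $\alpha_*>0$. If $\ell\to0$ with $\operatorname{Re}\varepsilon_r\le\varepsilon_*$, then $q$ and $\kappa=O(\ell^{1/2})$ can be chosen such that*
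$$\alpha\to\alpha_*,\qquad 2\ell\delta^2\to\alpha_*.$$

Since $|\mu_\pm|=\delta$ for a tube, Proposition 2.2 is asymptotically sharp.

## 3. Electromagnetic chirality

For $c\in\{+,-\}$, identified with $\pm1$, let $\mathcal P^c$ be the orthogonal projection onto the fields that satisfy $i\boldsymbol d\times\boldsymbol A(\boldsymbol d)=c\boldsymbol A(\boldsymbol d)$. We set $\mathcal T^{cc'}:=\mathcal P^c\mathcal T\mathcal P^{c'}$, and we denote the decreasing sequence of singular values of an operator $X$ by $\sigma(X)=(\sigma_j(X))_j$. The normalized em-chirality measures are given by
$$J_2^2:=\frac{\|\sigma(\mathcal T^{++})-\sigma(\mathcal T^{--})\|_2^2+\|\sigma(\mathcal T^{+-})-\sigma(\mathcal T^{-+})\|_2^2}{\|\mathcal T\|_{\rm HS}^2},$$
$$J_{\rm HS}^2:=\frac{(\|\mathcal T^{++}\|_{\rm HS}-\|\mathcal T^{--}\|_{\rm HS})^2+(\|\mathcal T^{+-}\|_{\rm HS}-\|\mathcal T^{-+}\|_{\rm HS})^2}{\|\mathcal T\|_{\rm HS}^2}.$$
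They satisfy $0\le J_{\rm HS}\le J_2\le1$. By (2.3), they are the limits as $\rho\to0$ of the corresponding measures of $\mathcal F_\rho$.

We write $\hat f(\xi):=\int_{-L/2}^{L/2}f(z)e^{-i\xi z}\,dz$. On $[-1,1]$ we define
$$a_{\pm1}(x):=\frac{1\pm x}2,\qquad a_0(x):=\Big(\frac{1-x^2}2\Big)^{1/2},$$
and we extend these functions by zero.

**Lemma 3.1.** *Let $T^{cc'}$ be the operator on $L^2(-1,1)^3$ whose blocks have the kernels*
$$T^{cc'}_{nn'}(x,y)=\frac1{2\pi}\,a_{cn}(x)\,\hat M_{nn'}(x-y)\,a_{c'n'}(y),\qquad n,n'\in\{-1,0,1\}.\tag{3.1}$$
*Then $\mathcal T^{cc'}$ and $4\pi^2T^{cc'}$ have the same nonzero singular values. Moreover, $\sigma(T^{+-})=\sigma(T^{-+})$.*

*Proof.* We use the coordinates $y=d_3$ and the azimuth $\varphi$ on $S^2$, so that $ds=dy\,d\varphi$. The fields of helicity $c$ are the scalar multiples of $\boldsymbol p_c=(\boldsymbol e_\vartheta+ic\,\boldsymbol e_\varphi)/\sqrt2$, where $\boldsymbol e_\vartheta$ and $\boldsymbol e_\varphi$ are the usual spherical unit vectors. A direct calculation gives
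$$\boldsymbol v_n^*\boldsymbol p_c=s_{c,n}\,a_{cn}(y)\,e^{-in\varphi},\qquad s_{c,\pm1}=\pm c,\quad s_{c,0}=-1.$$
Set $s_{c,n}=1$ for $|n|\ge2$. The map
$$(f_n)_{n\in\mathbb Z}\mapsto(2\pi)^{-1/2}\,\boldsymbol p_c\sum_ns_{c,n}f_n(y)e^{in\varphi}$$
is unitary onto the range of $\mathcal P^c$. We insert this expansion in (2.2) and integrate over $\varphi$. Only the modes $|n|\le1$ remain, and they give $4\pi^2$ times (3.1).

Since $M_{nn'}=M_{-n',-n}$, we have $T^{cc'}_{nn'}(x,y)=T^{c'c}_{-n',-n}(-y,-x)$. Thus $T^{+-}$ is unitarily equivalent to the transpose of $T^{-+}$. □

For Hilbert–Schmidt operators $X$ and $Y$, let $[X,Y]:=\sum_j\sigma_j(X)\sigma_j(Y)$. Summation by parts expresses $[\,\cdot\,,Y]$ as a nonnegative combination of Ky Fan norms. Hence $[X,Y]$ is subadditive and unitarily invariant in each argument. It is bounded by $\|X\|_{\rm HS}\|Y\|_{\rm HS}$ and by $\|X\|_{\rm tr}\|Y\|$, where $\|\cdot\|_{\rm tr}$ is the trace norm. We put
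$$A_\pm:=\frac{2\pi}L\|T^{\pm\pm}\|_{\rm HS}^2,\qquad B:=\frac{2\pi}L\|T^{+-}\|_{\rm HS}^2,\qquad \Pi:=\frac{2\pi}L[T^{++},T^{--}],$$
and $\Sigma:=A_++A_-+2B$. Lemma 3.1 gives
$$1-J_{\rm HS}^2=\frac{2(\sqrt{A_+A_-}+B)}\Sigma,\qquad 1-J_2^2=\frac{2(\Pi+B)}\Sigma.\tag{3.2}$$

To evaluate these quantities we need the convolutions
$$F:=2\,a_1^2*a_1^2,\qquad G:=2\,a_1^2*a_{-1}^2,\qquad H:=a_0^2*a_0^2.$$
They are continuous and supported in $[-2,2]$, and $G$ and $H$ are even. For $0\le h\le2$,
$$\begin{aligned}F(2-h)&=2h-2h^2+\frac{2h^3}3-\frac{h^4}{12}+\frac{h^5}{240},&\qquad F(h-2)&=\frac{h^5}{240},\\ G(2-h)&=\frac{h^3}{240}(40-10h+h^2),& H(2-h)&=\frac{h^3}{120}(20-10h+h^2).\end{aligned}\tag{3.3}$$
In particular $F(2-h)\le2h$, $G(2-h)\ge h^3/10$, and $F(h-2)\le G(h-2)$. Therefore
$$F\le20\eta^{-2}G\quad\text{on }(-\infty,2-\eta],\qquad 0<\eta\le1.\tag{3.4}$$
We also have $H\ge G/3$, because $(H-G/3)(2-h)=h^3(2-h)(8-h)/144$.

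By Plancherel's theorem,
$$d\nu:=\frac{|\hat u(\xi)|^2}{2\pi L}\,d\xi\qquad\text{and}\qquad d\nu_0:=\frac{|\hat1(\xi)|^2}{2\pi L}\,d\xi$$
are probability measures. The density of $\nu_0$ is the Fejér kernel, so $\nu_0$ converges weakly to the point mass at $0$ as $L\to\infty$. Below, $\lesssim$ and $\gtrsim$ denote inequalities up to absolute constants.

**Lemma 3.2.** *Let*
$$A_0:=\int(H+\alpha^2G)\,d\nu_0,\qquad B_0:=\int(H+\alpha^2F)\,d\nu_0,\qquad \gamma_L:=\int G\,d\nu_0.$$
*Then*
$$A_\pm=A_0+\delta^2\int F(\pm\xi)\,d\nu(\xi),\qquad B=B_0+\delta^2\int G\,d\nu,\tag{3.5}$$
*and*
$$\Pi\ \ge\ A_0\ \ge\ \Big(\alpha^2+\frac13\Big)\gamma_L\ \ge\ \frac4{\sqrt3}\,\gamma_L\,\ell\delta^2.\tag{3.6}$$
*Furthermore, $\gamma_L\gtrsim\min\{1,L\}$, and $\gamma_L\to4/5$ as $L\to\infty$.*

*Proof.* We substitute $\xi=x-y$ in (3.1) and use $a_n(-y)=a_{-n}(y)$. This gives
$$\frac{2\pi}L\|T^{cc'}_{nn'}\|_{\rm HS}^2=\frac1{2\pi L}\int|\hat M_{nn'}|^2\,(a_{cn}^2*a_{-c'n'}^2)\,d\xi.$$
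Summing over the five entries in (2.4), and using $|\hat{\bar u}(\xi)|=|\hat u(-\xi)|$, we obtain (3.5). The terms $A_0$ and $B_0$ come from the diagonal blocks.

Let $D^\pm$ be the block diagonal part of $T^{\pm\pm}$. It is the average of $W^jT^{\pm\pm}W^{-j}$ over $j=0,1,2$, where $W=\operatorname{diag}(e^{2\pi in/3})$. Hence $[T^{++},T^{--}]\ge[D^+,D^-]$. Since $T^{++}_{nn}=T^{--}_{-n,-n}$, the operators $D^+$ and $D^-$ have the same singular values. Thus $[D^+,D^-]=\|D^+\|_{\rm HS}^2$, and $\Pi\ge A_0$. The other two inequalities in (3.6) follow from $H\ge G/3$ and (2.6).

Finally, $G\ge1/10$ on $[-1,1]$ and $|\hat1(\xi)|\ge L/2$ for $|\xi|\le1/L$. This gives the lower bound for $\gamma_L$. Its limit is $G(0)=4/5$. □

## 4. Optimal shape design

### 4.1. Optimizing the twist of a given cross-section

Our first bounds hold for every length and every twist function.

**Theorem 4.1.** *Let $r:=\delta^2/(\alpha^2+1/3)$. Every straight wire satisfies*
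$$J_{\rm HS}\le\frac{\sqrt{1+r}-1}{\sqrt{2+r}},\qquad J_2\le\Big(\frac r{1+r}\Big)^{1/2}.\tag{4.1}$$
*Both bounds increase with $r$. We have $r\le\sqrt3/(4\ell)$ for every cross-section, and $r\le|\tau|^{-2}$ for every ellipse.*

*Proof.* Let $K(z):=\int a_1(x)^2e^{-ixz}\,dx$. Since $|u|=1$,
$$\int F(\pm\xi)|\hat u(\xi)|^2\,d\xi=2\iint u(z)\overline{u(z')}\,K(\pm(z-z'))^2\,dz\,dz'\le2\iint|K(z-z')|^2\,dz\,dz'.$$
The double integrals are over $[-L/2,L/2]^2$, and the right-hand side equals $\int G|\hat1|^2\,d\xi$. By Lemma 3.2,
$$A_0\le A_\pm\le A_0+\delta^2\gamma_L\le(1+r)A_0.$$
The first bound now follows from $J_{\rm HS}^2\le1-2\sqrt{A_+A_-}/(A_++A_-)$. For the second, (3.2) and (3.6) give
$$1-J_2^2\ge\frac{A_0+B}{(1+r)A_0+B}\ge\frac1{1+r}.$$
The estimates for $r$ follow from (2.6) and (2.5). □

If $\operatorname{Re}\varepsilon_r\le\varepsilon_*<-1$, then $|\tau|\ge(|\varepsilon_*|-1)/(|\varepsilon_*|+1)$. In this range both measures of a straight elliptical wire are therefore bounded away from $1$, uniformly in the loss.

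For long wires the twist problem for $J_{\rm HS}$ can be solved exactly. As $L\to\infty$,
$$A_0\to A_\infty:=\frac4{15}+\frac45\alpha^2,\qquad B_0\to B_\infty:=\frac4{15}+\frac2{15}\alpha^2.$$
We define
$$j(\xi):=\frac{\big|\sqrt{A_\infty+\delta^2F(\xi)}-\sqrt{A_\infty+\delta^2F(-\xi)}\,\big|}{\sqrt{2A_\infty+2B_\infty+\delta^2\big(F(\xi)+F(-\xi)+2G(\xi)\big)}}.\tag{4.2}$$

**Theorem 4.2.** *Fix the material and the cross-section. For the uniform twist $\theta(z)=-\xi z/2$ we have $J_{\rm HS}\to j(\xi)$ as $L\to\infty$. Moreover,*
$$\lim_{L\to\infty}\ \sup_\theta J_{\rm HS}=\max_{0\le\xi\le2}j(\xi).$$

*Proof.* For the uniform twist, $\nu$ is the translate of $\nu_0$ by $\xi$. The first claim thus follows from (3.5).

Let $j_*$ be the maximum on the right-hand side. Since $j$ is even and vanishes outside $[-2,2]$, we have $j^2\le j_*^2$ on $\mathbb R$. We clear the denominator in this inequality and integrate against $\nu$. The function $(s,t)\mapsto(\sqrt s-\sqrt t)^2$ is convex, so Jensen's inequality gives
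$$\Big(\sqrt{\tilde A_+}-\sqrt{\tilde A_-}\Big)^2\le j_*^2\,(\tilde A_++\tilde A_-+2\tilde B).$$
Here the tilde means that $A_0$ and $B_0$ are replaced by $A_\infty$ and $B_\infty$ in (3.5). This replacement changes $A_\pm$ and $B$ by $o(1)$ uniformly in $\theta$, and $\tilde A_\pm\ge4/15$. Hence $J_{\rm HS}\le j_*+o(1)$ uniformly in $\theta$. □

### 4.2. Optimizing the twist, the length and the cross-section

Let $J_{\rm HS}^*(\varepsilon_r)$ and $J_2^*(\varepsilon_r)$ be the suprema of the two measures over all straight wires of permittivity $\varepsilon_r$. We set
$$\psi(s):=\Big(\frac8{5\sqrt3\,s}+\frac{s^4}{480}\Big)^{1/2}+\frac{s^2}{12},\qquad c_*:=\min_{s>0}\psi(s).\tag{4.3}$$
The minimum is $c_*\approx0.979$, and it is attained at $s_*\approx1.48$.

**Theorem 4.3.** *Fix $\varepsilon_*<-1$. As $\ell\to0$, uniformly over $\operatorname{Re}\varepsilon_r\le\varepsilon_*$,*

*(a) $\ 1-J_{\rm HS}^*(\varepsilon_r)=(c_*+o(1))\,\ell^{2/5}$,*

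*(b) $\ 1-J_2^*(\varepsilon_r)=(1+o(1))\,\ell^{1/2}$.*

*Each of these laws is realized by sufficiently long, uniformly twisted wires with suitable cross-sections $\Omega_{q,\kappa}$.*

Theorem 4.2 says nothing about wires of bounded length. The next lemma shows that they cannot compete at low loss.

**Lemma 4.4.** *If $\Delta:=1-J_2^2\le1/122$, then $\max\{L^2,L^3\}\gtrsim\ell/\Delta^3$.*

*Proof.* By (3.2) and (3.6),
$$0<A_0+B\le\Delta\Sigma/2.\tag{4.4}$$
Let $f$ be either of the functions $h\mapsto\hat u(\pm(2-h))$, and let $0<s\le1$. Since $|f'|\le L^2$, we have for $0\le h\le s$
$$h|f(h)|^2\le2(h+s)|f(h+s)|^2+2hL^4s^2.$$
We integrate this over $[0,s]$ and use $h\le h^3/s^2$ on $[s,2]$. The result is
$$\int_0^2h|f|^2\,dh\le\frac3{s^2}\int_0^2h^3|f|^2\,dh+L^4s^4.$$
For $|\xi|=2-h$ we have $F(\xi)+F(-\xi)\le4h$ and $G(\xi)\ge h^3/10$. Thus (3.5) and (4.4) give
$$\Sigma\le2A_0+2B+\frac{120}{s^2}B+2\delta^2L^3s^4\le\frac{61\Delta}{s^2}\,\Sigma+2\delta^2L^3s^4.$$
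Choosing $s^2=122\Delta$, we obtain $\Sigma\lesssim\delta^2L^3\Delta^2$. In particular $\delta>0$. By Lemma 3.2 and (4.4),
$$\ell\delta^2\min\{1,L\}\lesssim A_0\le\Delta\Sigma\lesssim\delta^2L^3\Delta^3,$$
which is the assertion. □

*Proof of Theorem 4.3(a).* Replacing $\theta$ by $-\theta$ reflects $\nu$ and interchanges $A_+$ and $A_-$. We may therefore assume that $A_+\ge A_-$. By (3.2), a sequence of wires then has $J_{\rm HS}\to1$ if and only if $A_-+B=o(A_+)$. In that case
$$1-J_{\rm HS}=(1+o(1))\Big(\sqrt{A_-/A_+}+B/A_+\Big).\tag{4.5}$$

*Construction.* Take the tubes from Proposition 2.3(b) with $\alpha_*=1/\sqrt3$. For these,
$$\frac{A_\infty}{\delta^2}\sim\frac{16\,\ell}{5\sqrt3},\qquad \frac{B_\infty}{\delta^2}=O(\ell).$$
Use the uniform twist with $\xi=2-h$, where $h=s_*\ell^{1/5}$. By (3.3) and (3.5), the limits of $A_\pm$ and $B$ as $L\to\infty$ satisfy
$$\frac{A_+}{\delta^2}\sim2h,\qquad \frac{A_-}{\delta^2}\sim\frac{16\,\ell}{5\sqrt3}+\frac{h^5}{240},\qquad \frac B{\delta^2}\sim\frac{h^3}6\qquad\text{as }\ell\to0.$$
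Choose $L$ sufficiently large for each material. Then (4.5) gives $1-J_{\rm HS}\sim\psi(s_*)\ell^{2/5}$.

*Optimality.* Consider any sequence of materials and wires with $\ell\to0$. We must show that $\liminf\ell^{-2/5}(1-J_{\rm HS})\ge c_*$. After passing to a subsequence, we may assume that $1-J_{\rm HS}=O(\ell^{2/5})$. Since $J_2\ge J_{\rm HS}$, Lemma 4.4 gives $L\gtrsim\ell^{-1/15}\to\infty$. Hence (3.6) yields
$$A_0\ge(1-o(1))\,\frac{16\,\ell}{5\sqrt3}\,\delta^2.$$

Fix $\eta\in(0,1)$ and put
$$\bar h:=\int_{2-\eta}^2(2-\xi)\,d\nu(\xi).$$
By (3.4) and $F(2-h)\le2h$,
$$A_+\le A_0+20\eta^{-2}B+2\delta^2\bar h.$$
Since $A_0+B\le A_-+B=o(A_+)$, it follows that $\bar h>0$ and $A_+\le(2+o(1))\delta^2\bar h$.

Jensen's inequality gives $\int_{2-\eta}^2(2-\xi)^n\,d\nu\ge\bar h^n$ for $n=3$ and $n=5$. With (3.3) we obtain
$$A_-\ge(1-o(1))\,\delta^2\Big(\frac{16\,\ell}{5\sqrt3}+\frac{\bar h^5}{240}\Big),\qquad B\ge\Big(1-\frac\eta4\Big)\,\delta^2\,\frac{\bar h^3}6.$$
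We insert the three estimates in (4.5) and find
$$1-J_{\rm HS}\ge\Big(1-\frac\eta4-o(1)\Big)\,\psi(\bar h\ell^{-1/5})\,\ell^{2/5}.$$
Since $\psi\ge c_*$ and $\eta$ is arbitrary, the proof is complete. □

Part (b) requires information on individual singular values. We write $T^{\pm\pm}=D^\pm+X^\pm$, where $D^\pm$ is the block diagonal part, and we put
$$\beta:=\max\{\alpha,1/2\}.$$
Each block in (3.1) is a product of multiplication operators and unitary Fourier transforms. Since $a_{\pm1}\le1$ and $a_0^2\le1/2$, we have $\|D^\pm\|\le\beta$ and $\|X^\pm\|\le\max\{|\mu_+|,|\mu_-|\}$. Proposition 2.2 and $\alpha\le2\beta^2$ therefore give
$$|\mu_\pm|\le\beta\ell^{-1/2},\qquad \|T^{\pm\pm}\|\le\beta(1+\ell^{-1/2}).\tag{4.6}$$

For a bounded interval $I$, let $Q_I$ be the operator on $L^2(I)$ with kernel $\hat1(x-y)/(2\pi)$. It satisfies $0\le Q_I\le1$ and
$$\operatorname{tr}Q_I=\frac{L|I|}{2\pi},\qquad \operatorname{tr}Q_I^2=\frac L{2\pi}\int(|I|-|\xi|)_+\,d\nu_0(\xi).\tag{4.7}$$

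**Lemma 4.5.** *Let $\eta\in(0,1)$ and $N:=\lceil\eta L/14\rceil$. There are constants $L_\eta$ and $C_\eta$, depending only on $\eta$, such that every straight wire with $L\ge L_\eta$ satisfies*
$$\sigma_j(T^{\pm\pm})\ge(1-\eta)^2\beta\qquad\text{for }j\le2N,\tag{4.8}$$
*and*
$$\frac{2\pi}L\sum_{j>2N}\sigma_j(T^{\pm\pm})^2\le A_0+C_\eta\big(B+\beta^2\ell^{-1}L\,4^{-N}\big).\tag{4.9}$$

*Proof.* Let $|I|=\eta$. By (4.7), $\operatorname{tr}(Q_I-Q_I^2)=o(L)$ as $L\to\infty$. The eigenvalues of $Q_I$ below $1-\eta$ sum to at most $\eta^{-1}\operatorname{tr}(Q_I-Q_I^2)$. Thus at least $\eta L/(2\pi)-o(L)$ eigenvalues are at least $1-\eta$. For large $L$ this number exceeds $2N$.

Both $T^{++}$ and $T^{--}$ have the compression $\mu\,a_1Q_Ia_1$ with $I=[1-\eta,1]$, where $a_1^2\ge1-\eta$. Both also have the compression $a_0Q_Ia_0$ with $I=[0,\eta]$, where $a_0^2\ge(1-\eta)/2$. Compression does not increase singular values, and (4.8) follows.

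The sum in (4.9) is the squared Hilbert–Schmidt distance from $T^{\pm\pm}$ to the operators of rank at most $2N$. We approximate the diagonal blocks by zero, which contributes $A_0$. It remains to approximate each of the two other blocks by an operator of rank at most $N$. Consider
$$T^{++}_{1,-1}(x,y)=\frac{\mu_+}{2\pi}\,a_1(x)\,a_{-1}(y)\int_{-L/2}^{L/2}e^{i(1-x)z}\,e^{i(y-1)z}\,u(z)\,dz,$$
and let $s:=\eta/40$.

On the set $x\le1-s$ we approximate this kernel by zero. There $x-y\le2-s$, so by (3.4) the contribution to (4.9) is at most $20s^{-2}B$.

On the set $x>1-s$ we replace $e^{i(1-x)z}$ by its Taylor polynomial of degree $N-1$. The resulting operator has rank at most $N$. The error in the exponential is at most
$$\frac{(sL/2)^N}{N!}\le\Big(\frac{esL}{2N}\Big)^N\le\Big(\frac{7e}{40}\Big)^N\le2^{-N}.$$
The contribution to (4.9) is thus $\lesssim|\mu_+|^2L\,4^{-N}\le\beta^2\ell^{-1}L\,4^{-N}$.

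The other off-diagonal blocks of $T^{++}$ and $T^{--}$ take the same form after the reflection $(x,y)\mapsto(-x,-y)$ and complex conjugation where necessary. The factor in front has modulus $|\mu_\pm|$, and $\bar u$ may appear in place of $u$. Since $G$ is even, the same estimates apply. □

*Proof of Theorem 4.3(b).* *Optimality.* Consider any sequence of materials and wires with $\ell\to0$. As before, we may assume that $1-J_2=O(\ell^{1/2})$. Lemma 4.4 then gives $L\gtrsim\ell^{-1/6}$.

Fix $\eta\in(0,1)$. Then $\ell^{-1}L\,4^{-N}\to0$, and $\beta^2\lesssim A_0$ by (3.6). The right-hand side of (4.9) is therefore eventually at most $C_\eta'(A_0+B)\le C_\eta'(\Pi+B)$.

For $j\le2N$, (4.6) and (4.8) show that the ratio of the larger to the smaller of $\sigma_j(T^{++})$ and $\sigma_j(T^{--})$ is at most
$$\lambda:=(1-\eta)^{-2}(1+\ell^{-1/2}).$$
Consequently,
$$\sigma_j(T^{++})^2+\sigma_j(T^{--})^2\le(\lambda+1)\,\sigma_j(T^{++})\,\sigma_j(T^{--}),\qquad j\le2N.$$
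Summing over $j\le2N$ and adding the two tails and $2B$, we obtain
$$\Sigma\le(\lambda+2+2C_\eta')(\Pi+B).$$
By (3.2),
$$1-J_2\ge\frac{\Pi+B}\Sigma\ge\big((1-\eta)^2-o(1)\big)\,\ell^{1/2}.$$
Letting $\eta\to0$ proves the lower bound.

*Construction.* Take the tubes from Proposition 2.3(b) with $\alpha_*=1/2$. Then $\beta\to1/2$ and $|\mu_\pm|=\delta\sim\frac12\ell^{-1/2}$. Use the uniform twist with $\xi=2-h$, where $h=\ell^{1/3}$. We first let $L\to\infty$ for a fixed material.

In the variable $y'=y+2-h$, the block $(1,-1)$ of $X^+$ has the kernel
$$\frac{\mu_+}{2\pi}\,a_1(x)\,\hat1(x-y')\,a_{-1}(y'-2+h),\qquad x\in[-1,1],\quad y'\in[1-h,3-h].$$
Let $I=[1-h,1]$. The restriction of this kernel to $I\times I$ has trace norm at most $\delta\operatorname{tr}Q_I=\delta Lh/(2\pi)$. Outside $I\times I$, one of the points $1-h$ and $1$ lies between $x$ and $y'$. The remainder therefore has squared Hilbert–Schmidt norm at most
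$$\frac{L\delta^2}{2\pi}\int2\min\{|\xi|,1\}\,d\nu_0(\xi)=o(L).$$
The block $(-1,1)$ is treated in the same way. Hence $X^+=Y+Y'$ with $\|Y\|_{\rm tr}\le\delta Lh/\pi$ and $\|Y'\|_{\rm HS}^2=o(L)$.

Subadditivity gives
$$[T^{++},T^{--}]\le[D^+,T^{--}]+[X^+,X^-]+[Y',D^-]+[Y,D^-].$$
We bound the first three terms by products of Hilbert–Schmidt norms, and the last by $\|Y\|_{\rm tr}\|D^-\|$. This yields
$$\limsup_{L\to\infty}\Pi\le\sqrt{A_\infty\big(A_\infty+\delta^2F(h-2)\big)}+\delta^2\sqrt{F(2-h)F(h-2)}+2\beta\delta h.$$

Now let $\ell\to0$. Since $\delta^2h^3=O(1)$, the first two terms are $O(1)$, and so is $\lim_{L\to\infty}B$. On the other hand, $\delta h\to\infty$ and $\lim_{L\to\infty}\Sigma\sim2\delta^2h$. For sufficiently long wires, (3.2) thus gives
$$1-J_2^2\le(1+o(1))\,\frac{2\beta}\delta=(2+o(1))\,\ell^{1/2}.$$
It follows that $1-J_2\le(1+o(1))\ell^{1/2}$. □

## 5. Examples

The numbers below are evaluations of the closed formulas (2.7), (4.1) and (4.2), with the permittivities from [9, Table 2.2]. They do not use the asymptotics of Theorem 4.3.

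**Example 5.1 (Resonant ellipses).** At a low-loss plasmonic resonance, one eigenvalue of the polarization tensor of an ellipse is large and dominates the other. This corresponds to $\alpha\approx\delta\gg1$. In the limit $\alpha=\delta\to\infty$, the function (4.2) does not depend on the material. Its maximum is about $0.187$, attained at a twist rate of about $0.65\,k$.

This agrees with [9, Example 5.1]. There, the longest silver wires have $J_{\rm HS}=0.19$ at all four frequencies, and their twist per wavelength is nearly constant and nearly the same. ◊

**Example 5.2 (Silver tubes).** We use the following tubes with the constant twist rate $3k/4$, that is, with $\xi=3/2$ in (4.2).

| $f$ [THz] | $\varepsilon_r$ | $\ell$ | $q$ | $\kappa$ | $\alpha$ | $\delta$ |
|---|---|---|---|---|---|---|
| 400 | $-26.94+0.32i$ | 0.0115 | 0.8594 | 0.10 | 0.61 | 5.01 |
| 500 | $-16.05+0.44i$ | 0.0258 | 0.770 | 0.15 | 0.63 | 3.28 |
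| 600 | $-9.78+0.31i$ | 0.0287 | 0.649 | 0.16 | 0.67 | 3.16 |
| 700 | $-5.94+0.20i$ | 0.0288 | 0.485 | 0.17 | 0.68 | 3.14 |

The next table compares values of $J_{\rm HS}$ for straight silver wires. The upper bounds come from Theorem 4.1 and hold for all lengths and twist functions.

| $f$ [THz] | Best in [9, Ex. 5.1] | Any ellipse | Sufficiently long tube | Any cross-section |
|---|---|---|---|---|
| 400 | 0.20 | $\le0.27$ | $\ge0.75$ | $\le0.83$ |
| 500 | 0.20 | $\le0.29$ | $\ge0.63$ | $\le0.75$ |
| 600 | 0.20 | $\le0.32$ | $\ge0.61$ | $\le0.73$ |
| 700 | 0.20 | $\le0.37$ | $\ge0.60$ | $\le0.73$ |

For instance, at 400 THz formula (2.7) gives $m_+\approx-5.04-0.55i$ and $m_-\approx4.99-0.67i$. The long-wire limits are $A_+\approx15.10$, $A_-\approx0.566$ and $B\approx0.778$. Hence $j(3/2)\approx0.755$. ◊

**Example 5.3 (Gold).** At 600 and 700 THz, gold has $\varepsilon_r=-2.54+3.65i$ and $\varepsilon_r=-1.69+5.66i$. The loss parameters are $\ell\approx0.67$ and $\ell\approx0.86$. Theorem 4.1 gives $J_{\rm HS}\le0.18$ and $J_{\rm HS}\le0.15$ for every straight wire. At these frequencies no change of cross-section, twist or length can make $J_{\rm HS}$ large. ◊

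## Conclusions

In the thin-wire limit, a straight twisted metallic wire can approach maximal em-chirality as the loss decreases. With $\operatorname{Re}\varepsilon_r$ below and bounded away from $-1$, the optimal deficits are asymptotic to $c_*\ell^{2/5}$ for $J_{\rm HS}$ and to $\ell^{1/2}$ for $J_2$. A constant twist rate and a slightly elliptical tube achieve each of them, while solid ellipses stay away from maximal em-chirality.

The upper bounds do not cover curved spines. We have not quantified how thin a given tube must be for (2.3) to be accurate, and the thin walls of the tubes may be difficult to fabricate.

## Appendix A. Polarization tensors of general cross-sections and of tubes

Let $\Lambda$ be the orthogonal projection in $L^2(\mathbb R^2,\mathbb C^2)$ with Fourier symbol $\boldsymbol\xi\boldsymbol\xi^\top/|\boldsymbol\xi|^2$. For the solution $w$ of (2.1), put $\boldsymbol g:=1_\Omega(\boldsymbol v+\nabla w)$. Then $\nabla w\in L^2$ and
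$$\Delta w=-(\varepsilon_r-1)\operatorname{div}\boldsymbol g.\tag{A.1}$$
Hence $\nabla w=-(\varepsilon_r-1)\Lambda\boldsymbol g$, and
$$\boldsymbol g+(\varepsilon_r-1)\Lambda\boldsymbol g=\boldsymbol v\qquad\text{in }\Omega.\tag{A.2}$$
We will use the identity $2/(\varepsilon_r-1)=\tau-1$.

*Proof of Proposition 2.2.* In the basis $\boldsymbol v_1,\boldsymbol v_{-1}$,
$$\Lambda=\frac12\begin{pmatrix}1&U\\U^*&1\end{pmatrix},$$
where $U$ has the symbol $(\xi_1-i\xi_2)^2/|\boldsymbol\xi|^2$. Take $\boldsymbol v=\boldsymbol v_1$ and write $\boldsymbol g=g_1\boldsymbol v_1+g_2\boldsymbol v_{-1}$. Then (A.2) becomes
$$\tau g_1+Ug_2=\tau-1,\qquad U^*g_1+\tau g_2=0\qquad\text{in }\Omega.$$
The averages of $g_1$ and $g_2$ over $\Omega$ are $\mu$ and $\mu_-$.

We use the inner product $\langle f,g\rangle=|\Omega|^{-1}\int_\Omega f\bar g$. The second equation gives $\langle Ug_2,g_1\rangle=-\bar\tau\|g_2\|^2$. Testing the first equation with $g_1$, we obtain
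$$\tau\|g_1\|^2-\bar\tau\|g_2\|^2=(\tau-1)\bar\mu.$$
We multiply by $\bar\tau$ and take imaginary parts, which removes the first term. Since $|\mu_-|\le\|g_2\|$, it follows that
$$|\operatorname{Im}\tau^2|\,|\mu_-|^2\le|\tau|\,|\tau-1|\,\alpha.$$
From $\tau=(|\varepsilon_r|^2-1-2i\operatorname{Im}\varepsilon_r)/|\varepsilon_r-1|^2$ we find $|\operatorname{Im}\tau^2|=2\ell\,|\tau|\,|\tau-1|$. This proves the bound for $\mu_-$. The choice $\boldsymbol v=\boldsymbol v_{-1}$ gives the bound for $\mu_+$. □

*Proof of Proposition 2.3.* (a) The map $\zeta\mapsto\zeta+\kappa/\zeta$ is conformal for $|\zeta|>\sqrt\kappa$. With $\zeta=re^{i\varphi}$ we have $x_1=(r+\kappa/r)\cos\varphi$.

We seek the total potential $x_1+w$ in the form $(c_1r+c_2/r)\cos\varphi$ in the wall. In each adjacent region we use the form $(b_1r+b_2/r)\cos\varphi$. At an interface of radius $r$, the transmission conditions read
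$$(\tau-1)b_1=\tau c_1-c_2/r^2,\qquad (\tau-1)b_2=\tau c_2-c_1r^2.$$
In the cavity the potential is a multiple of $x_1$, so $b_2=\kappa b_1$ at $r=1$. This makes $(c_1,c_2)$ proportional to $(\tau+\kappa,1+\kappa\tau)$. Outside the tube $b_1=1$, and the conditions at $r^2=1/q$ give
$$\kappa-b_2=\frac{(1-q)(1+q\kappa^2)}q\cdot\frac{\tau+\kappa p}{\tau^2-q+(1-q)\kappa\tau}.$$
The denominator does not vanish, because its roots are real and $\tau$ is not.

Outside the tube, $w=(b_2-\kappa)r^{-1}\cos\varphi$. On the other hand, (A.1) gives
$$w(\boldsymbol x')=-\frac{(\varepsilon_r-1)|\Omega|}{2\pi}\,\frac{\boldsymbol x'\cdot m\boldsymbol e_1}{|\boldsymbol x'|^2}+O(|\boldsymbol x'|^{-2}).$$
Since $|\Omega_{q,\kappa}|=\pi(1-q)(1+q\kappa^2)/q$, comparison yields $m\boldsymbol e_1=m_+\boldsymbol e_1$. For $x_2=(r-\kappa/r)\sin\varphi$, the same calculation applies with $-\kappa$ in place of $\kappa$.

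(b) Let $t:=\operatorname{Re}\tau$ and $\ell':=\operatorname{Im}\varepsilon_r/(1-\operatorname{Re}\varepsilon_r)$. Then
$$\tau=t-i(1-t)\ell',\qquad \frac{|\varepsilon_*|-1}{|\varepsilon_*|+1}\le t\le|\tau|<1,\qquad \ell=\frac{\ell'}{\sqrt{1+\ell'^2}}\,\frac t{|\tau|}.$$
Hence $\ell'\sim\ell$ as $\ell\to0$. We choose
$$\kappa^2:=\frac{2\ell'}{(1+t)^2\alpha_*},\qquad q:=t^2-\kappa^2(1-t^4).$$
Both $\kappa$ and $q$ lie in $(0,1)$ for small $\ell$. With $\omega:=(\tau^2-q)/((1-q)\tau\kappa^2)$, formula (2.7) gives
$$\mu=\frac{\tau-1}{1-q}\cdot\frac{p/\tau-\omega}{1-\kappa^2\omega^2},\qquad \mu_\pm=\frac{\tau-1}{1-q}\cdot\frac{1-\kappa^2p\,\omega/\tau}{\kappa\,(1-\kappa^2\omega^2)}.$$
We have $1-q=(1-t^2)(1+O(\ell))$ and
$$\tau^2-q=\kappa^2(1-t^4)-2it(1-t)\ell'-(1-t)^2\ell'^2.$$
Therefore, with constants that depend only on $\varepsilon_*$ and $\alpha_*$,
$$\frac{\tau-1}{1-q}=-\frac1{1+t}+O(\ell),\qquad \frac p\tau=\frac{1+t^2}t+O(\ell),\qquad \omega=\frac{1+t^2}t-i(1+t)\alpha_*+O(\ell).$$
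It follows that $\mu=-i\alpha_*+O(\ell)$ and $\delta^2=(1+O(\ell))\,\alpha_*/(2\ell')$. □

**Remark A.1 (Simply connected cross-sections).** Theorem 4.3(a) and (b) remain true if only simply connected cross-sections are admitted. Indeed, (A.2) says that
$$\boldsymbol g=\big(I+(\varepsilon_r-1)1_\Omega\Lambda1_\Omega\big)^{-1}1_\Omega\boldsymbol v.$$
The operator $1_\Omega\Lambda1_\Omega$ is self-adjoint and $\varepsilon_r$ is not real, so the inverse is bounded uniformly in $\Omega$. If $|\Omega_n\triangle\Omega|\to0$, the corresponding operators converge strongly, and hence so do their inverses. Thus the polarization tensors converge. For a fixed material, length and twist, a sufficiently narrow slit along the tube therefore changes both measures by an arbitrarily small amount. ◊
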